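# A Short Convergence Proof for Adjusted Exponential Learning in Multi-User MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coucheney, Gaujal and Mertikopoulos showed that, in a static Gaussian multiple access channel, matrix exponential learning at a positive temperature converges to the maximizer of an entropy-adjusted sum rate. We give a short, self-contained proof of this theorem. The relative entropy from any maximizer to the current state decays exponentially, and this follows from two scalar inequalities for the logarithm, without rest points, optimality conditions or limit sets. One change of variables then yields their two discrete-time theorems for bounded, conditionally centered errors. The first concerns simultaneous updates with square-summable, non-summable steps. The second concerns asynchronous updates with harmonic steps, positive update rates and bounded delays. No theorem of stochastic approximation is used.

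**Key-words:** Matrix exponential learning; MIMO; relative entropy; asynchronous updates.

## 1 Introduction

In a multiple-input, multiple-output (MIMO) uplink, the sum capacity is attained by maximizing a log-determinant over the users' signal covariance matrices. Iterative water-filling [1] and matrix exponential learning [2] solve this problem in a distributed way when measurements are exact. To allow for imperfect information, Coucheney, Gaujal and Mertikopoulos [3] added a temperature term to the latter method. Their main result, Theorem 1, states that the adjusted dynamics converge to the maximizer of a free energy, which is nearly optimal at low temperature. Their Theorems 5 and 6 carry this conclusion over to noisy and asynchronous iterations.

The proof in [3], like the later one in [4], follows the free energy along an orbit. It needs Fréchet's formula for the derivative of the matrix exponential, the gradient of the von Neumann entropy, and a trace inequality with its equality case. It also needs an analysis of limit sets and the optimality conditions at an interior maximizer. The discrete-time results then rest on the theory of stochastic approximation [5, 6].

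The shortest earlier route that we know for the continuous-time theorem is that of Gao and Pavel [7, 8], who treat discounted mirror descent in the wider setting of monotone games. They obtain a rest point from Kakutani's theorem and identify it through first-order conditions. They then use convex conjugacy to show that a Bregman divergence from it decreases, concluding by LaSalle's principle in [7] and by an exponential estimate in [8, Corollary 4.10]. To apply this to covariance matrices, one must also show that the von Neumann entropy is strongly convex and compute its mirror map. In discrete time, Bach [9, proof of Proposition 1] analyzed a noiseless, synchronous recursion of the same type by comparing objective values with the optimal one. Related arguments cover the different algorithm obtained at zero temperature [10, 11].

In this paper, we keep the Lyapunov function of Gao and Pavel but estimate its derivative by Bach's comparison. The rest point is then unnecessary: we need only that a continuous function on a compact set has a maximizer. The convex analysis reduces to one classical inequality of Klein (see [12]), which we prove and which also gives the gradient of the Lyapunov function. In continuous time, the simplification thus consists in removing steps; the Lyapunov function and its rate of decay are known.

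In discrete time, we replace both the synchronous and the asynchronous theory of stochastic approximation by one deterministic lemma. The measurement errors and the discrepancies between the users' clocks each form a convergent series, and adding their tails to the state removes both at once. Correcting a recursion in this way is the classical perturbed-state device [13], and the separation of a convergent noise series from a deterministic argument also appears in [14]. That local clocks equalize the users' speeds is known from [15, 16].

Besides calculus and linear algebra, we use only the existence theorem for differential equations and the almost sure convergence of $L^2$-bounded martingales. The ergodic theorem for finite Markov chains serves only to check that our scheduling hypothesis includes that of [3]. Our three theorems carry the same numbers as in [3].

## 2 System Model

There are $K$ users. User $k$ has $m_k$ antennas, a power $P_k>0$ and a fixed channel matrix $H_k\in\mathbb C^{m_0\times m_k}$. We write $P=\max_k P_k$.

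Let $\mathcal H$ be the real vector space of block diagonal Hermitian matrices $Y=\bigoplus_k Y_k$ with blocks of sizes $m_1,\dots,m_K$. It carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the associated norm. The feasible covariance profiles form the compact set

$$\mathcal X=\{Q\in\mathcal H:\ Q_k\succeq0,\ \operatorname{tr}Q_k=P_k\text{ for all }k\}.$$

With $W(Q)=I+\sum_kH_kQ_kH_k^\dagger$, the sum rate problem is

$$\text{maximize }\ \Phi(Q)=\log\det W(Q)\quad\text{over }Q\in\mathcal X.\tag{P}$$

The feedback of user $k$ is $V_k(Q)=H_k^\dagger W(Q)^{-1}H_k$. Since $W\succeq I$ on $\mathcal X$, the map $V=\bigoplus_kV_k$ is smooth near $\mathcal X$ and bounded on it.

For a temperature $\tau>0$, the *free energy* is

$$F(Q)=\Phi(Q)-\tau h(Q),\qquad h(Q)=\operatorname{tr}(Q\log Q),$$

where $0\log0=0$. It is continuous on $\mathcal X$.

## 3 The adjusted dynamics in continuous time

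Define two maps on $\mathcal H$ by

$$G(Y)=\bigoplus_kP_k\frac{\exp Y_k}{\operatorname{tr}\exp Y_k},\qquad R(Y)=V(G(Y))-\tau Y.$$

Both are smooth, hence Lipschitz on bounded sets, and $G(Y)$ is always a positive definite element of $\mathcal X$. The dynamics of [3] are

$$\dot Y=R(Y),\qquad Q=G(Y).\tag{XL$_\tau$}$$

**Theorem 1.** *For every $\tau>0$, the free energy has a unique maximizer $Q_\tau$ on $\mathcal X$. For every $Y(0)\in\mathcal H$, the orbit $Q(t)$ of* (XL$_\tau$) *exists and lies in $\mathcal X$ for all $t\ge0$, and it converges to $Q_\tau$. The distance $\varepsilon(\tau)$ from $Q_\tau$ to the solution set of* (P) *tends to $0$ as $\tau\to0$.*

For $X\in\mathcal X$, possibly singular, consider the relative entropy

$$L_X(Y)=h(X)-\langle X,\log G(Y)\rangle .$$

The proof uses two facts about it, both established in Appendix A. The first does not involve the channel.

**Proposition 2.** *For all $X\in\mathcal X$ and $Y\in\mathcal H$,*

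$$L_X(Y)\ge\frac{\|G(Y)-X\|^2}{2P}\qquad\text{and}\qquad\nabla L_X(Y)=G(Y)-X.$$

The second expresses the concavity of the sum rate.

**Proposition 3.** *If $X$ maximizes $F$ on $\mathcal X$, then $\langle\nabla L_X(Y),R(Y)\rangle\le-\tau L_X(Y)$ for all $Y\in\mathcal H$.*

*Proof of Theorem 1.* The field $R$ is smooth and grows at most linearly, so $Y(t)$ exists for all $t\ge0$, and $Q(t)=G(Y(t))\in\mathcal X$.

Let $X$ be any maximizer of $F$. By Proposition 3, $e^{\tau t}L_X(Y(t))$ is nonincreasing, so Proposition 2 gives

$$\|Q(t)-X\|^2\le2P\,L_X(Y(0))\,e^{-\tau t}.$$

Thus $Q(t)\to X$. An orbit has only one limit, so the maximizer is unique.

Finally, comparing the values of $F$ at $Q_\tau$ and at a solution of (P) gives

$$\Phi(Q_\tau)\ge\max_{\mathcal X}\Phi-2\tau\max_{\mathcal X}|h|.$$

Hence every limit point of $Q_\tau$ as $\tau\to0$ solves (P), and $\varepsilon(\tau)\to0$ by compactness. □

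## 4 Discretization with noise and delays

Both iterations of [3] have the form

$$Y_k(n+1)=Y_k(n)+\alpha_k(n)\big[V_k(\tilde Q(n))+\Xi_k(n)-\tau Y_k(n)\big],\qquad Q(n)=G(Y(n)),\tag{1}$$

for $n\ge1$, with $Y(1)\in\mathcal H$ arbitrary. Here $\alpha_k(n)\ge0$ is the step of user $k$ and $\Xi_k(n)$ is a Hermitian measurement error. The profile

$$\tilde Q(n)=\bigoplus_kQ_k(n-d_k(n))\in\mathcal X$$

is the state observed with integer delays $0\le d_k(n)<n$.

The following lemma is deterministic. We write $O(\gamma_n)$ for $\gamma_n$ times a bounded sequence, and $o(\gamma_n)$ for $\gamma_n$ times a sequence tending to zero.

**Lemma 4.** *Let $\tau>0$, and let $\gamma_n\ge0$ satisfy $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Suppose that the errors and delays in* (1) *are bounded. Suppose also that, for each $k$, we have $\alpha_k(n)=O(\gamma_n)$ and the two series*

$$\sum_n\big(\alpha_k(n)-\gamma_n\big),\qquad\sum_n\alpha_k(n)\,\Xi_k(n)\tag{2}$$

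*converge. Then $Q(n)\to Q_\tau$.*

*Proof.* Once $\tau\alpha_k(n)\le1$, the matrix $Y_k(n+1)$ is a convex combination of $Y_k(n)$ and the bounded matrix $[V_k(\tilde Q(n))+\Xi_k(n)]/\tau$. Hence $Y(n)$ is bounded. It follows that $Y(n)$, $Q(n)$ and $R(Y(n))$ have increments $O(\gamma_n)$. As the delays are bounded, $\tilde Q(n)-Q(n)\to0$, and (1) becomes

$$Y_k(n+1)-Y_k(n)=\alpha_k(n)\big[R_k(Y(n))+\Xi_k(n)\big]+o(\gamma_n).\tag{3}$$

Let $a_k(n)$ and $B_k(n)$ be the tails of the two series (2), starting from the $n$-th term, and set

$$Z_k(n)=Y_k(n)+a_k(n)R_k(Y(n))+B_k(n).$$

The tails tend to zero, so $Z(n)-Y(n)\to0$. Their increments are $\gamma_n-\alpha_k(n)$ and $-\alpha_k(n)\Xi_k(n)$, so (3) gives

$$\begin{aligned}Z_k(n+1)-Z_k(n)&=\gamma_nR_k(Y(n))+a_k(n+1)\big[R_k(Y(n+1))-R_k(Y(n))\big]+o(\gamma_n)\\&=\gamma_nR_k(Z(n))+o(\gamma_n).\end{aligned}$$

Put $\ell_n=L_{Q_\tau}(Z(n))\ge0$. The sequence $Z(n)$ is bounded and $\nabla L_{Q_\tau}=G-Q_\tau$ is Lipschitz on bounded sets. Taylor's formula and Proposition 3 therefore yield

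$$\ell_{n+1}\le(1-\tau\gamma_n)\,\ell_n+o(\gamma_n).$$

For each $\delta>0$ and all large $n$, we thus have $\tau\gamma_n\le1$ and $\ell_{n+1}-\delta\le(1-\tau\gamma_n)(\ell_n-\delta)$. Since $\sum_n\gamma_n=\infty$, iterating gives $\limsup_n\ell_n\le\delta$.

Hence $\ell_n\to0$, and $G(Z(n))\to Q_\tau$ by Proposition 2. Since $Z(n)-Y(n)\to0$, the sequence $Q(n)=G(Y(n))$ has the same limit. □

It remains to check the hypotheses of the lemma on almost every sample path. Let $\mathcal K_n$ be the set of users who update at step $n$. We assume:

**(A1)** Almost surely, $\|\Xi_k(n)\|\le\sigma$ for a constant $\sigma$, and

$$\mathbb E\big[\Xi_k(n)\mid\Xi_k(1),\dots,\Xi_k(n-1),\ \mathcal K_1,\dots,\mathcal K_n\big]=0.$$

### 4.1 Simultaneous updates

In the scheme (SA$_\tau$) of [3], all users update at every step, there are no delays, and $\alpha_k(n)=\gamma_n$. The bounded, centered, i.i.d. errors considered there satisfy (A1). The steps are deterministic and satisfy:

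**(A2)** $\gamma_n\ge0$, $\ \sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

**Theorem 5.** *For $\tau>0$, under* (A1) *and* (A2), *the simultaneous scheme satisfies $Q(n)\to Q_\tau$ almost surely. In particular, its limit lies within $\varepsilon(\tau)$ of a solution of* (P).

*Proof.* The first series in (2) is zero. The partial sums of the second form a martingale with second moments at most $\sigma^2\sum_n\gamma_n^2$, so they converge almost surely. Lemma 4 applies. □

### 4.2 Asynchronous updates

Let $N_k(n)=\#\{j\le n:k\in\mathcal K_j\}$. The scheme (a-SA$_\tau$) of [3] with harmonic steps is (1) with

$$\alpha_k(n)=\begin{cases}1/N_k(n)&\text{if }k\in\mathcal K_n,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 6.** *Let $\tau>0$ and assume* (A1). *Suppose that, almost surely, the delays are bounded and each $N_k(n)/n$ has a limit $\eta_k>0$. The bound and the limits may be random. Then the scheme* (1) *with steps* (4) *satisfies $Q(n)\to Q_\tau$ almost surely.*

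*Proof.* Take $\gamma_n=1/n$, so that $\alpha_k(n)=O(\gamma_n)$ almost surely. The nonzero steps of user $k$ are $1,\frac12,\frac13,\dots$, in this order. Consequently,

$$\sum_{j=1}^n\Big(\alpha_k(j)-\frac1j\Big)=-\sum_{j=N_k(n)+1}^n\frac1j\ \longrightarrow\ \log\eta_k .$$

Since $\alpha_k(n)$ is determined by $\mathcal K_1,\dots,\mathcal K_n$, the partial sums of the second series in (2) form a martingale. Their second moments are at most $\sigma^2\sum_jj^{-2}$, so they too converge almost surely. Lemma 4 applies. □

*Remark.* In [3], $\mathcal K_n$ is a homogeneous recurrent Markov chain under which every user has a nonzero update rate. Its state space is finite, so its empirical state frequencies converge almost surely by the ergodic theorem, and our hypothesis on $N_k(n)/n$ holds. The delayed feedback in [3, Eq. (13)] is the case $\Xi=0$. Assumption (A1) also allows bounded, centered, i.i.d. errors independent of the schedule.

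## 5 Conclusions

The three convergence theorems of [3] follow from the single inequality $\langle\nabla L_X,R\rangle\le-\tau L_X$, which holds for any maximizer $X$ of the free energy. In continuous time it can be integrated directly, and uniqueness of the maximizer comes out as a consequence. In discrete time, under the hypotheses of Section 4, it applies once the scores are corrected by the tails of two convergent series.

## A Appendix: Proofs of the two propositions

Throughout, $Q=G(Y)$. Each block of $\log Q-Y$ is a multiple of the identity, and each block of $X-Q$ has trace zero. Hence

$$L_X(Y)=h(X)-h(Q)-\langle\log Q,X-Q\rangle=h(X)-h(Q)-\langle Y,X-Q\rangle.\tag{5}$$

*Proof of Proposition 2.* The function $x\log x$ has second derivative at least $1/P$ on $(0,P]$, so

$$x\log x-x\log q-x+q\ \ge\ \frac{(x-q)^2}{2P}\qquad(0\le x\le P,\ 0<q\le P).$$

Following Klein's argument, take orthonormal eigenbases $(u_i)$ of $X$ and $(v_j)$ of $Q$, with eigenvalues $x_i$ and $q_j$. The weights $c_{ij}=|u_i^\dagger v_j|^2$ have all row and column sums equal to $1$. Since $\operatorname{tr}X=\operatorname{tr}Q$,

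$$L_X(Y)=\sum_{i,j}c_{ij}\big(x_i\log x_i-x_i\log q_j-x_i+q_j\big)\ge\sum_{i,j}c_{ij}\frac{(x_i-q_j)^2}{2P}=\frac{\|X-Q\|^2}{2P}.$$

For the gradient, let $Y'\in\mathcal H$ and $Q'=G(Y')$. By (5) and the bound just proved,

$$L_X(Y')-L_X(Y)-\langle Y'-Y,Q-X\rangle=L_Q(Y')\ge0.$$

Exchanging $Y$ and $Y'$ shows that the left side is also at most $\langle Y'-Y,Q'-Q\rangle$. This is $o(\|Y'-Y\|)$ because $G$ is continuous, so $\nabla L_X(Y)=Q-X$. □

*Proof of Proposition 3.* Apply $\log x\le x-1$ to the eigenvalues of the positive definite matrix $A=W(Q)^{-1/2}W(X)W(Q)^{-1/2}$. This gives

$$\Phi(X)-\Phi(Q)=\log\det A\le\operatorname{tr}(A-I)=\langle V(Q),X-Q\rangle.$$

Combining this with Proposition 2 and (5), we obtain

$$\begin{aligned}\langle\nabla L_X(Y),R(Y)\rangle&=\langle V(Q),Q-X\rangle+\tau\langle Y,X-Q\rangle\\&\le\Phi(Q)-\Phi(X)+\tau\big[h(X)-h(Q)-L_X(Y)\big]\\&=F(Q)-F(X)-\tau L_X(Y).\end{aligned}$$

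Since $X$ maximizes $F$, the last line is at most $-\tau L_X(Y)$. □

## References

[1] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, pp. 145–152, 2004.

[2] P. Mertikopoulos, E. V. Belmega, and A. L. Moustakas, "Matrix exponential learning: Distributed optimization in MIMO systems," in *Proc. IEEE ISIT*, 2012, pp. 3028–3032.

[3] P. Coucheney, B. Gaujal, and P. Mertikopoulos, "Distributed optimization in multi-user MIMO systems with imperfect and delayed information," Inria Research Report 8426, 2013.

[4] B. Gaujal and P. Mertikopoulos, "A stochastic approximation algorithm for stochastic semidefinite programming," arXiv:1507.01859.

[5] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de probabilités*, vol. 33, 1999.

[6] V. S. Borkar, *Stochastic Approximation*. Cambridge University Press and Hindustan Book Agency, 2008.

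[7] B. Gao and L. Pavel, "Continuous-time discounted mirror-descent dynamics in monotone concave games," arXiv:1912.03460.

[8] B. Gao and L. Pavel, "Continuous-time convergence rates in potential and monotone games," arXiv:2011.10682.

[9] F. Bach, "Duality between subgradient and conditional gradient methods," arXiv:1211.6302.

[10] P. Mertikopoulos and A. L. Moustakas, "In an uncertain world: Distributed optimization in MIMO systems with imperfect information," arXiv:1502.01653.

[11] P. Mertikopoulos, E. V. Belmega, R. Negrel, and L. Sanguinetti, "Distributed stochastic optimization via matrix exponential learning," arXiv:1606.01190.

[12] A. Wehrl, "General properties of entropy," *Rev. Mod. Phys.*, vol. 50, pp. 221–260, 1978.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] R. L. Karandikar and B. V. Rao, "Stochastic approximation in infinite dimensions," arXiv:2402.17258.

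[15] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, no. 3, pp. 840–851, 1998.

[16] H. Yu, Y. Wan, and R. S. Sutton, "A note on stability in asynchronous stochastic approximation without communication delays," arXiv:2312.15091.
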